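# When the Law of Large Numbers Fails for Asynchronous Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous successive halving (ASHA) is a standard scheduler for hyperparameter optimization. Its usual justification is a law of large numbers: among $n$ random configurations only about $\sqrt n$ should be promoted by mistake, so ASHA should cost about as much as synchronous successive halving (SHA). We prove the square-root estimate for every fixed rung and show that the conclusion about cost is false, even with a single worker. For every reduction factor $\eta$, there are i.i.d. learning curves on which SHA finds an optimal configuration with budget $O(n\log n)$, while ASHA without a resource cap needs $\exp(\Omega(n^{1/9}))$. With a cap $R$, the two costs are guaranteed to agree after $R^{2+O(1/\log\eta)}$ configurations, and nearly $R^2$ are necessary. Finally, on learning curves that never cross, uncapped ASHA has a phase transition in $\eta$. Its expected cost exceeds that of SHA by a polynomial factor for $\eta\in\{2,3\}$, but only by a lower-order term for all large $\eta$.

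## 1 Introduction

Multi-fidelity hyperparameter optimization (HPO) saves resources by stopping poor configurations early. SHA evaluates $n$ configurations cheaply, gives the best $1/\eta$ of them $\eta$ times more resources, and repeats. Each resource level, or *rung*, costs at most $n$ units.

ASHA (Li et al., 2020) promotes a configuration as soon as it is in the best $1/\eta$ of its rung. Neither $n$ nor the maximum resource has to be fixed in advance, but some promotions are wrong in hindsight. Li et al. argue informally that there are about $\sqrt n$ such mistakes on the first rung. They expect the dependence that arises on later rungs to be weak.

The paper introducing incremental SHA ([iSHA]; see also Brandt et al., 2024) questions this argument for limited budgets and proposes a synchronous alternative. It leaves two questions open. How many configurations are needed before the law of large numbers applies? And how much can ASHA lose until then?

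**Contributions.** We study both questions for i.i.d. configurations.

- We prove that each fixed rung has $O(\sqrt n)$ expected mispromotions, for arbitrary learning curves.
- We show that nearly $\sqrt n$ configurations can cross a long sequence of rungs without being thinned out. This gives a nearly quadratic lower bound on the onset of the law of large numbers, and a stretched-exponential separation of ASHA from SHA and iSHA.
- We show that for $\eta\in\{2,3\}$ no adversarial construction is needed. ASHA has polynomial overhead on *every* distribution whose early losses rank the configurations perfectly. For large $\eta$ this overhead disappears.

## 2 Hyperparameter Optimization

We call configurations *arms*. Arm $i$ has loss $\ell_{i,k}$ after $\eta^k$ resource units, where $\eta\ge2$ is an integer. The learning curves $(\ell_{i,k})_{k\ge0}$ are i.i.d. over $i$, with arbitrary dependence over $k$. Ties are broken by independent uniform labels, so we may assume that each $\ell_{i,k}$ has a continuous distribution. When the curves converge, the quality of arm $i$ is its limit loss $\nu_i$.

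An evaluation on rung $k$ costs $\eta^k$. Resuming from checkpoints would change costs by a factor of at most two.

The curves are *non-crossing* if there are i.i.d. uniform variables $U_i\in[0,1]$ such that, for each $k$, the loss $\ell_{i,k}$ is a fixed strictly increasing function of $U_i$. This is the ideal case for early stopping.

## 3 Successive Halving and Its Extensions

With $n$ arms and maximum resource $R=\eta^K$, SHA uses the budget
$$B^{\rm SH}_K(n)=\sum_{k=0}^K\eta^k\lfloor n/\eta^k\rfloor\le n\,(1+\min\{K,\log_\eta n\}).$$
The incremental variant iSHA multiplies $n$ and $R$ by $\eta$. It then fills each rung up to its SHA size with the best unpromoted arms of the rung below. Its cumulative budget is that of one SHA run.

We analyze ASHA with one worker, so stragglers and delays play no role. Let $S_k$ be the set of arms evaluated on rung $k$. Put $N_k=|S_k|$ and $q_k=\lfloor N_k/\eta\rfloor$, and let $\mathrm{Top}_k$ be the $q_k$ best arms of $S_k$ by their rung-$k$ losses.

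> **ASHA.** Repeat: if some $\mathrm{Top}_k\setminus S_{k+1}$ is nonempty, take the largest such $k$ and evaluate the best arm of this set on rung $k+1$. Otherwise, sample a new arm and evaluate it on rung $0$.

*Step $n$* consists of sampling arm $n$ and making all promotions that follow. An argument $(n)$ denotes the value after this step. Capping the resource at $R=\eta^K$ merely deletes the rungs above $K$. We write
$$B_K(n)=\sum_{k=0}^K\eta^kN_k(n),\qquad \Delta_k(n)=N_k(n)-\lfloor n/\eta^k\rfloor,$$
and omit $K$ when there is no cap.

**Lemma 3.1.**

(a) In each step, every rung receives at most one arm, and rung $k+1$ receives one only if rung $k$ does. Moreover, $S_{k+1}(n)=\bigcup_{s\le n}\mathrm{Top}_k(s)$.

(b) We have $N_{k+1}\ge q_k$, and hence $\Delta_k\ge0$. If $N_{k+1}\ge1$, then $N_{k+1}\le N_k-(\eta-1)$.

(c) Suppose that on rungs $j,\dots,k$ the arms of a class $G$ precede all others, always in the same order. Then $G\cap\mathrm{Top}_k$ consists of the $\min\{q_k,|G\cap S_j|\}$ best arms of $G\cap S_j$.

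*Proof.* Add one arm to rung $k$. If $q_k$ is unchanged, only the new arm can enter $\mathrm{Top}_k$. If $q_k$ increases, all old members stay and exactly one arm enters. This gives (a). It also gives (b), since the first $\eta-1$ arrivals cause no promotion. Part (c) follows by induction on $k$ from $\mathrm{Top}_{k-1}\subseteq S_k\subseteq S_j$ and $q_k\le q_{k-1}$. ∎

The number of mispromotions into rung $k$ is $N_k-q_{k-1}$, which is at most $\Delta_k$.

## 4 Related Work

SHA is due to Karnin et al. (2013). It was brought to HPO by Jamieson & Talwalkar (2016) and underlies Hyperband (Li et al., 2018). Hyper-Tune (Li et al., 2022) delays ASHA's promotions to reduce mistakes. Koyamada et al. (2024) and Hwang & Park (2026) prove guarantees for batched and anytime methods with other promotion rules. We are not aware of a previous analysis of the rung sizes of ASHA itself beyond the heuristic of Li et al. (2020).

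The closest result is Theorem 6.2 of [iSHA], which states a sufficient budget for ASHA. Its proof charges rung $k$ for at most $\lfloor n/\eta^k\rfloor$ arms. By Lemma 3.1, this quantity is instead a lower bound. We show that the resulting difference in budget can be superpolynomial.

A single rung resembles a percentile rule in the hiring problem (Krieger et al., 2007; Janson, 2019). From that literature we take the use of independent relative ranks, under which a selected set grows at a rate proportional to its size. ASHA differs in that it recalls rejected candidates and feeds each selection into another.

## 5 Theoretical Results

We first treat arbitrary learning curves, then compare ASHA with SHA and iSHA, and finally turn to non-crossing curves. The theorems are proved in the appendix.

### 5.1 Arbitrary Learning Curves

**Theorem 5.1** (Square-root law). *There is an absolute constant $\Lambda\ge1$ such that, for every $\eta$, every distribution of curves, and all $n$ and $k$,*
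$$\mathbb E\,\Delta_k(n)\le\Lambda^k\sqrt n .$$

One might hope that later rungs thin out the mispromoted arms geometrically. They need not.

**Theorem 5.2** (Promotion cascades). *Let $\eta\ge2$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le K\le n^{1/9}$, some distribution of curves satisfies*
$$\mathbb P\big(N_K(n)\ge c\sqrt n/K^3\big)\ge1-\delta .$$

In the construction, the mistakes of rung $0$ temporarily fill the top set of a later rung, and a queue forms behind them. ASHA eventually releases this queue in sorted order. The subsequent rungs reverse that order on part of the queue. They therefore see a stream of ever better arms and promote almost all of them.

**Corollary 5.3** (Onset of the law of large numbers). *Let $R=\eta^K$ with $K\ge1$.*

*(i) If $n\ge\epsilon^{-2}R^{2+2\log_\eta\Lambda}$, then $\mathbb E B_K(n)\le(1+2\epsilon)B_K^{\rm SH}(n)$ for every distribution.*

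*(ii) If $n\ge\max\{n_0,K^9\}$, then for some distribution, with probability at least $1-\delta$,*
$$\frac{B_K(n)}{B^{\rm SH}_K(n)}\ge \frac{cR}{2K^4\sqrt n}.$$

*Proof.* For (i), the expected excess budget is at most $2(\eta\Lambda)^K\sqrt n\le2\epsilon n$. For (ii), use $B_K\ge RN_K$ and $B_K^{\rm SH}\le2Kn$. ∎

The ratio in (ii) diverges whenever $n=o(R^2/\log^8R)$. At the customary choice $n=R$, it is $\Omega(\sqrt R/\log^4R)$.

### 5.2 Comparison with SHA and iSHA

Resources spent on excess promotions are unavailable for sampling, so the overhead affects the quality of the returned arm.

**Corollary 5.4** (Budget separation). *Fix $\eta\ge2$ and $\delta\in(0,1/2)$. For every large $n$ there is a distribution of non-increasing curves, with limits $\nu_i\in\{0,1\}$ and $|\ell_{i,k}-\nu_i|\le1/4$, such that:*

*(i) SHA and iSHA return an arm with $\nu_i=0$ with probability at least $1-\delta$, using budget $O(n\log n)$.*

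*(ii) With probability at least $1-2\delta$, uncapped ASHA spends at least $\eta^{\lfloor n^{1/9}\rfloor}$ before it samples any such arm.*

*Proof.* Take the distribution of Theorem 5.2 with $K=\lfloor n^{1/9}\rfloor$, and map its losses increasingly to scores $u_{i,k}\in[0,1]$. Independently, set $\nu_i=0$ with probability $\delta/n$ and $\nu_i=1$ otherwise. Define
$$\ell_{i,k}=\nu_i+2^{-k-3}(1+u_{i,k}).$$
With probability at least $1-2\delta$, the first $n$ arms all have $\nu_i=1$ and $N_K(n)\ge1$. This proves (ii).

For (i), let $n'$ be the smallest power of $\eta$ exceeding $(n/\delta)\ln(1/\delta)$. Among $n'$ arms there is an optimal one with probability at least $1-\delta$. Optimal arms beat all others on every rung. Both SHA and the last extension of iSHA promote the best unpromoted arm from each rung below the top. Hence the single arm on the top rung is optimal. ∎

### 5.3 Non-Crossing Learning Curves

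For non-crossing curves, the law of the rung sizes depends only on $\eta$.

**Theorem 5.5** (Phase transition). *Let the curves be non-crossing and the resource uncapped. There are absolute constants $c,C,\eta_0>0$ such that:*

*(i) If $\eta=2$, then almost surely $B(n)\ge n^{1.029}$ for all large $n$. Moreover, $\mathbb E B(n)\ge c\,n^{1.3}$.*

*(ii) If $\eta=3$, then $\mathbb E B(n)\ge c\,n^{1+c}$.*

*(iii) If $\eta\ge\eta_0$, then $\mathbb E\Delta_k(n)\le C\sqrt{n/\eta^k}$ for all $n$ and $k$. Moreover, $\mathbb E B(n)\le B^{\rm SH}(n)+Cn$.*

Here mispromoted arms never outrank the deserving ones, but they raise the quota $q_k$. On the highest rungs, which hold few arms, this is a constant relative effect. For $\eta\in\{2,3\}$, the values used in the experiments of [iSHA], it compounds from rung to rung.

For example, take $\eta=2$ and constant curves $\ell_{i,k}=U_i$. With budget $b$, SHA attains expected loss $O(\log b/b)$. By the Borel–Cantelli lemma, almost surely $\min_{i\le n}U_i\ge n^{-1.005}$ for all large $n$. Part (i) then shows that, almost surely, ASHA's loss is at least $b^{-0.98}$ for all large $b$.

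## 6 Conclusion and Future Work

The law of large numbers holds for each fixed rung of ASHA, but it does not control the budget. Enforcing the rung sizes, as iSHA does, can reduce the required budget from stretched-exponential to nearly linear.

Several questions remain. We have not optimized $\Lambda$, $\eta_0$ or the exponents, and the distribution in Theorem 5.2 depends on $n$ and $K$. For non-crossing curves, the range $4\le\eta<\eta_0$ is open, as is an almost sure bound for $\eta=3$. Our results concern the promotion variant of ASHA with one worker.

## A Upper Bounds

In this section $C$ denotes absolute constants, and $[n]$ denotes the set of the first $n$ arms.

Let $A_0$ be the class of all curves. Define $A_{k+1}=\{\ell\in A_k:\ell_k\le\theta_k\}$, with $\theta_k$ chosen so that $\mathbb P(A_{k+1})=\eta^{-k-1}$. Set
$$F_k(n)=|A_k\cap[n]|,\qquad X_k(n)=|S_k(n)\setminus A_k|,$$
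$$M_k(n)=\max_{s\le n}|(A_k\cap[s])\setminus S_k(s)|,\qquad D_k(n)=\max_{s\le n}|F_k(s)/\eta-F_{k+1}(s)|.$$
All four are non-decreasing in $n$, and $F_k-M_k\le N_k\le F_k+X_k$.

The random walk defining $D_k$ has centered steps, bounded by $1$, with variance at most $\eta^{-k-1}$. Doob's inequality gives $\mathbb ED_k(n)\le2\sqrt n$. It also gives $\|D_k(n)\|_4\le C\sqrt{n/\eta^{k+1}}$ for $n\ge\eta^{k+1}$.

**Lemma A.1.** *Fix a class $G$ of curves, ordered by their rung-$k$ losses, and an integer $m\ge1$. There is a random variable $\Xi_m\ge0$ with $\|\Xi_m\|_4\le C$ such that the following holds simultaneously for all $y\ge0$. At most $3y+\Xi_m$ arms have rank at most $y$ in $G\cap[s]$ for some $s\in(m,2m]$.*

*Proof.* Sort $G\cap[2m]$, and let $b_j$ count the arms of $[m]$ among its first $j$ members. If the $j$-th member has the stated property, then $b_j\le y$. Hence $j\le3y+\Xi_m$, where $\Xi_m=\max_{j\ge0}(j-3b_j)$.

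Given the unordered curves, the indices of the first $j$ members are a sample without replacement from $[2m]$. The inequality of Hoeffding (1963) gives $\mathbb P(b_j\le j/3)\le e^{-j/18}$. Since $\Xi_m\le\max\{j:b_j\le j/3\}$, the claim follows. ∎

### A.1 Proof of Theorem 5.1

*Step 1: Surplus arms.* Let $G=A_k\setminus A_{k+1}$ and $i\in G\cap\mathrm{Top}_k(s)$. Every sampled arm of $A_k$ that is at least as good as $i$ is either in $\mathrm{Top}_k(s)$ or missing from $S_k(s)$. So the rank of $i$ in $G\cap[s]$ is at most
$$q_k+M_k-F_{k+1}\le X_k/\eta+M_k+D_k,$$
evaluated at $s$. Lemma A.1 gives
$$X_{k+1}(n)\le X_k(n)+\sum_{m=2^j<n}\big[3(X_k+M_k+D_k)(2m)+\Xi_m\big].$$

*Step 2: Missing arms.* If $A_{k+1}\cap S_k\subseteq\mathrm{Top}_k$, at most $M_k$ sampled arms of $A_{k+1}$ are missing from $S_{k+1}$. Otherwise, all arms of $\mathrm{Top}_k$ have loss at most $\theta_k$. Then at least $q_k-X_k\ge(F_k-M_k)/\eta-1-X_k$ of them lie in $A_{k+1}$. Taking the maximum over time, both cases give
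$$M_{k+1}(n)\le(M_k+X_k+D_k)(n)+1 .$$

*Step 3: Induction.* Put $a_k=\sup_n\mathbb E(X_k+M_k)(n)/\sqrt n$. Then $a_0=0$, and Steps 1 and 2 give $a_{k+1}+1\le\Lambda(a_k+1)$ for an absolute constant $\Lambda$. Therefore
$$\mathbb E\Delta_k(n)\le\mathbb EX_k(n)+1\le\Lambda^k\sqrt n.\tag{1}$$
∎

### A.2 Proof of Theorem 5.5(iii)

Let $Z_s$ be the rank of arm $s$ in $[s]$. The $Z_s$ are independent and uniform on $\{1,\dots,s\}$, and they determine the rung sizes. By Lemma 3.1(c), $\mathrm{Top}_k(s)$ consists of the $q_k(s)$ best arms of $[s]$. Also, $A_k=\{U\le\eta^{-k}\}$.

For a constant $\alpha\ge2$ chosen below, we prove by induction on $k$ that, with $\mu=n/\eta^k$,
$$\|X_k(n)\|_4\le\alpha\sqrt\mu\ \text{ for all }n,\qquad\|N_k(n)\|_4\le\alpha\sqrt\mu\ \text{ if }\mu\le1.\tag{2}$$
This is clear for $k=0$. Assume it for $k$. The fourth moment of the binomial distribution then gives $\|N_k(n)\|_4\le\mu+2\alpha\sqrt\mu$ for all $n$. Write $\lambda=n/\eta^{k+1}$ and $\alpha'=1+2\alpha/\sqrt\eta$.

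**Case 1: $\lambda\le1$.** Here $\|q_k(n)\|_4\le\alpha'\sqrt\lambda$. Rung $k+1$ receives an arm in step $s$ only if $q_k$ increases or $Z_s\le q_k(s-1)$. Hence
$$N_{k+1}(n)\le q_k(n)+\Sigma+\sum_{s\le n}\xi_s,$$
where
$$\Sigma=\sum_{s\le n}\frac{q_k(s-1)}s,\qquad \xi_s=\mathbf 1\{Z_s\le q_k(s-1)\}-\frac{q_k(s-1)}s .$$
Minkowski's inequality gives $\|\Sigma\|_4\le2\alpha'\sqrt\lambda$. The $\xi_s$ are martingale differences, so Theorem 21.1 of Burkholder (1973) gives
$$\Big\|\sum\xi_s\Big\|_4\le C\Big\|\Big(\sum\mathbb E[\xi_s^2\mid Z_1,\dots,Z_{s-1}]\Big)^{1/2}\Big\|_4+C\big\|\max|\xi_s|\big\|_4 .$$
The conditional variances sum to at most $\Sigma$. Both $\Sigma$ and all $\xi_s$ vanish if $q_k(n)=0$. Thus $\sqrt\Sigma\le\Sigma+q_k(n)$ and $\max|\xi_s|\le q_k(n)$. It follows that
$$\|X_{k+1}(n)\|_4\le\|N_{k+1}(n)\|_4\le C\alpha'\sqrt\lambda.$$

**Case 2: $\lambda>1$.** Let $G$ be the complement of $A_{k+1}$. An arm of $G\cap\mathrm{Top}_k$ has rank at most $q_k-F_{k+1}\le X_k/\eta+D_k$ among the sampled arms of $G$. Lemma A.1 gives
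$$X_{k+1}(n)\le N_{k+1}(\eta^{k+1})+\sum_{m=2^j\eta^{k+1}<n}\big[3X_k(2m)/\eta+3D_k(2m)+\Xi_m\big],$$
where $j\ge0$. By Case 1 and (2), the $L^4$ norm of the right side is at most $C\alpha'\sqrt\lambda$.

So (2) holds for $k+1$ with $C_0(1+2\alpha/\sqrt\eta)$ in place of $\alpha$, where $C_0\ge1$ is absolute. The induction closes for $\alpha=2C_0$ and $\eta\ge\eta_0=16C_0^2$.

If $\mu\ge1$, (2) gives $\mathbb E\Delta_k\le(\alpha+1)\sqrt\mu$. If $\mu<1$, it gives $\mathbb E\Delta_k\le\mathbb EN_k^4\le\alpha^4\mu^2$. Consequently,
$$\mathbb EB(n)-B^{\rm SH}(n)\le C\sum_{\eta^k\le n}\sqrt{n\eta^k}+C\sum_{\eta^k>n}\frac{n^2}{\eta^k}\le Cn.\qquad∎$$

## B Proof of Theorem 5.2

Constants in this section may depend on $\eta$ and $\delta$, and $n$ is large. We obtain probability $1-5\delta$, which suffices after rescaling $\delta$.

*Step 1: The distribution.* Let $\beta=4\Lambda/\delta$. Choose the integer $g$ with $\beta/\sqrt n\le\eta^{-g}<\eta\beta/\sqrt n$. For a small constant $\epsilon>0$ fixed below, set
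$$p=\eta^{-g}/4,\quad L=14\eta K,\quad\tau=\lfloor\epsilon n/L^2\rfloor,\quad T=\lceil n/\tau\rceil,\quad m=\lceil T/\delta\rceil .$$
Each arm carries independent uniform variables $U,U^{(1)},U^{(2)},\dots$ on $[0,1]$. There are three classes:
$$J=\{U>1/\eta\},\qquad Q=\{U\le p\},\qquad O=\{p<U\le1/\eta\}.$$
Divide $Q$ into $m+1$ consecutive *windows* $I_1,\dots,I_{m+1}$ of equal length, in increasing order of $U$. For an index $w\le m$ chosen later, the losses order the arms as follows, best first.

- **Rung $0$:** by increasing $U$.
- **Rung $k$ with $1\le k<g$:** first $J$ and then $Q$, each by increasing $U$, followed by $O$ by increasing $U^{(k)}$.
- **Rung $k\ge g$:** first $I_w$ by *decreasing* $U$, followed by all other arms by increasing $U$.

The sets $S_0,\dots,S_g$ do not depend on $w$. In the notation of Appendix A, $X_1=|S_1\cap J|$.

Call the intervals $(j\tau,(j+1)\tau]$ with $0\le j<T$ *periods*. The expected number of arms sampled from one window in one period is
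$$\lambda=\frac{\tau p}{m+1}=\Theta(\sqrt n/K^4)=\Omega(n^{1/18}).$$

*Step 2: Four likely events.*

**(E1)** Every window receives between $\lambda/2$ and $2\lambda$ arms in every period, and $|Q\cap[s]|\le2ps$ for $\tau\le s\le n$.

By Chernoff and union bounds, this has probability $1-o(1)$. The class $Q$ is best on rung $0$, so (E1) implies $Q\cap[s]\subseteq S_1(s)$ for $\tau\le s\le n$.

**(E2)** $X_1(n)\le pn$.

Since $pn\ge\Lambda\sqrt n/\delta$, this has probability at least $1-\delta$ by (1) and Markov's inequality.

**(E3)** $X_1(\tau)\ge\kappa\sqrt\tau$.

We have $X_1(\tau)\ge\max_{s\le\tau}(s/\eta-F_1(s))-1$. By Donsker's theorem, this maximum divided by $\sqrt\tau$ converges in law to the absolute value of a nondegenerate centered normal variable. So (E3) has probability at least $1-\delta$ for a suitable $\kappa=\kappa(\eta,\delta)>0$.

**(E4)** $|S_{g-1}(L\tau)\setminus J|\le\kappa\sqrt\tau$.

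Let $O_k=|S_k\cap O|$ for $1\le k<g$. Because $O$ comes last, an arm of $O\cap\mathrm{Top}_k$ has rank at most $\lfloor O_k/\eta\rfloor$ in $S_k\cap O$. Thus $O_{k+1}$ is at most the number of promotions from an isolated rung fed with the arms of $S_k\cap O$ in their order of arrival.

The scores $U^{(k)}$ of these arms are i.i.d. and independent of the arrivals on rung $k$. We may therefore apply Theorem 5.1, for one rung, conditionally on the arrivals. With $o_k=\mathbb EO_k(L\tau)$, Jensen's inequality gives
$$o_{k+1}\le o_k/\eta+\Lambda\sqrt{o_k},\qquad\text{hence}\qquad\sqrt{o_{k+1}}\le\sqrt{o_k/\eta}+\Lambda\sqrt\eta/2 .$$
Starting from $o_1\le L\tau$, we obtain
$$\mathbb E|S_{g-1}(L\tau)\setminus J|\le pL\tau+o_{g-1}\le C(L\tau/\sqrt n+1)\le C(\sqrt{\epsilon\tau}+1),$$
with $C$ independent of $\epsilon$. Fix $\epsilon$ so small that (E4) has probability at least $1-\delta$ by Markov's inequality.

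*Step 3: A queue forms and is released.* Assume (E1)–(E4). Apply Lemma 3.1(c) to $J\cup Q$ on rungs $1,\dots,g-1$. For $\tau\le s\le n$, the set $Q\cap\mathrm{Top}_{g-1}(s)$ consists of the $(q_{g-1}(s)-X_1(s))_+$ arms of $Q\cap[s]$ with smallest $U$, or all of them if there are fewer.

For $\tau\le s\le L\tau$, (E3) and (E4) give $N_{g-1}(s)\le2X_1(s)$, so this set is empty. For $s=n$ it is all of $Q\cap[n]$, because
$$q_{g-1}(n)\ge\lfloor4pn\rfloor\ge3pn\ge X_1(n)+|Q\cap[n]|.$$

Let $\sigma_v$ be the first step $s\ge\tau$ at which $\mathrm{Top}_{g-1}(s)$ contains an arm of $I_v\cup\dots\cup I_{m+1}$. Then
$$L\tau<\sigma_1\le\dots\le\sigma_{m+1}\le n .$$
The steps $\sigma_v$ and $\sigma_{v+1}$ lie in different periods for at most $T\le\delta m$ indices $v$. Nothing so far depends on $w$. By averaging, we can therefore fix a deterministic $w$ with the following property. With probability at least $1-5\delta$, (E1)–(E4) hold and $\sigma_w,\sigma_{w+1}$ lie in one period $(j\tau,(j+1)\tau]$. Necessarily $j\ge L$. We work on this event.

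*Step 4: The cascade.* Call the arms of $I_w$ sampled during $(\tau,j\tau]$ *runners*. There are at least $(L-1)\lambda/2$ of them. None enters rung $g$ before step $\sigma_w$, and all have entered by step $\sigma_{w+1}$.

During these steps, $Q\cap\mathrm{Top}_{g-1}$ is an initial segment of the sampled arms of $Q$, and at most one arm enters rung $g$ per step. The runners therefore enter in increasing order of $U$. On rungs $g$ and above, each runner beats all earlier runners.

At most $4\lambda$ other arms of $I_w$ have been sampled by step $\sigma_{w+1}$, namely those of the first and the current period. So an entering runner has rank at most $t=\lfloor5\lambda\rfloor$ on rung $g$, and on every higher rung that it reaches in the same step. It is promoted at once from any such rung holding at least $\eta t$ arms.

By induction on $i$, all but the first $i\eta t$ runners enter rung $g+i$ in the step in which they enter rung $g$. Therefore
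$$N_K(n)\ge N_{g+K}(n)\ge\frac{(L-1)\lambda}2-5\eta K\lambda\ge K\lambda\ge\frac{c\sqrt n}{K^3}.\qquad∎$$

## C Lower Bounds for Non-Crossing Curves

Let $Z_n$ be the relative ranks from Appendix A.2, and put $d(x)=\lfloor(x+1)/\eta\rfloor$. We use the following fact:
$$Z_{n+1}\le d(N_k(n))\ \Longrightarrow\ \text{arm }n+1\text{ enters rungs }0,\dots,k+1\text{ in step }n+1.\tag{3}$$
Indeed, once the arm has entered a rung $j\le k$, its rank there is at most $Z_{n+1}$, while the quota is $d(N_j(n))\ge d(N_k(n))$.

### C.1 Proof of Theorem 5.5(i)

We maintain a height $h\ge3$ and a state $(a,x)$ such that
$$N_h\ge1,\qquad N_{h-1}\ge a,\qquad N_{h-2}\ge x.$$
By Lemma 3.1(b), this also implies $N_{h-3}\ge x+1$. We start at $n=8$ with $h=3$ and state $(2,4)$. A step with $Z>3$ changes neither $h$ nor the state. Other steps follow the table, where a star means that $h$ increases by one.

| State | $Z=1$ | $Z=2$ | $Z=3$ | $103\pi$ | $v$ |
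|---|---|---|---|---|---|
| $(2,3)$ | $(2,3)^*$ | $(3,4)$ | $(2,3)$ | 36 | 1.00 |
| $(2,4)$ | $(2,3)^*$ | $(3,5)$ | $(2,5)$ | 27 | 1.07 |
| $(2,5)$ | $(2,3)^*$ | $(3,5)$ | $(3,5)$ | 9 | 1.15 |
| $(3,4)$ | $(2,4)^*$ | $(2,4)^*$ | $(3,5)$ | 12 | 1.34 |
| $(3,5)$ | $(2,4)^*$ | $(2,4)^*$ | $(2,4)^*$ | 19 | 1.49 |

Each transition preserves the inequalities, by (3) and $N_{k+1}\ge\lfloor N_k/2\rfloor$. Here $d(2)=1$, $d(3)=d(4)=2$ and $d(5)=3$. In the last row, for example, $Z\le3$ gives $N_{h-1}\ge4$, hence $N_h\ge2$ and $N_{h+1}\ge1$.

Almost surely, $(3+o(1))\ln n$ of the first $n$ steps have $Z\le3$. After step 8, their values are i.i.d. uniform on $\{1,2,3\}$. Along these steps, the state is an irreducible Markov chain with the stationary law $\pi$ shown in the table. Starred transitions have frequency $51/103$. By the ergodic theorem, $h/\ln n\to153/103$ almost surely. The first claim follows from $B(n)\ge2^h$ and $(153/103)\ln2>1.029$.

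For the second claim, sum $v$ over the three successors of a state, counting starred successors twice. The five sums are $4.34$, $4.64$, $4.98$, $5.77$ and $6.42$. Each is at least $4.3$ times the value of $v$ in its row. Thus step $n$ multiplies $\mathbb E[2^hv]$ by at least $1+1.3/n$, which gives $\mathbb EB(n)\ge cn^{1.3}$. ∎

### C.2 Proof of Theorem 5.5(ii)

We construct a potential $W\le B$ whose expectation grows faster than linearly. Let $n\ge9$, and let $H\ge2$ be the highest nonempty rung. By Lemma 3.1(b), the pair $(a,x)=(N_H,N_{H-1})$ satisfies $a\in\{1,2\}$ and $a+2\le x\le3a+2$.

Put $r_0=n+1$ and $r_k=d(N_{k-1})$ for $k\ge1$. By (3), rung $k$ receives an arm if $Z_{n+1}\le r_k$. Call $r$ *admissible for $x$* if $\lfloor x/3\rfloor+1\le r\le x+1$. Lemma 3.1(b) shows that $r_k$ is admissible for $N_k$ whenever $k\le H$.

Below, $\epsilon\in(0,0.01]$ is a small constant, and all $O(\cdot)$ constants are absolute.

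*Step 1: The lower rungs.* Let $\sigma(x)=3d(x)-x$. This equals $0,-1,1$ for $x\equiv0,1,2\pmod3$, respectively. For $j\ge2$, define
$$e(3j-1)=\tfrac12-\tfrac1{2j},\qquad e(3j)=\tfrac12-\tfrac1{8j},\qquad e(3j+1)=\tfrac12 .$$
For $x\ge5$ and admissible $r$,
$$r\,(e(x)-e(x+1))+e(x)+\sigma(x)\ge0.\tag{4}$$
Indeed, the minima over $r$ in the three cases are $\frac38-\frac1{2j}$, $\frac18-\frac1{4j}$ and $0$.

Set $f(x)=x(x+1)^{-\epsilon}-e(x)$ for $x\ge5$. By Bernoulli's inequality, the first term increases by at least $(1-\epsilon)(x+1)^{-\epsilon}$ from $x$ to $x+1$. Since $e(x+1)-e(x)\le9/(8(x+1))$, the function $f$ is increasing.

For $k\le H-2$ we have $N_k\ge5$ and $N_k=3r_{k+1}-\sigma(N_k)$. Writing $p_k=(N_k+1)^{-\epsilon}$, we obtain from (4) that
$$r_k\big(f(N_k+1)-f(N_k)\big)-f(N_k)\ge(1-\epsilon)p_kr_k-3p_kr_{k+1}-(1-p_k).\tag{5}$$
Moreover, $N_k+1\le3^{H-k+1}$, so $1-p_k\le\epsilon(H-k+1)\ln3$. Hence $\sum_{k\le H-2}3^k(1-p_k)=O(\epsilon)3^H$.

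*Step 2: The top two rungs.* Define $V$ by the following table.

| $(a,x)$ | $(1,3)$ | $(1,4)$ | $(1,5)$ | $(2,4)$ | $(2,5)$ | $(2,6)$ | $(2,7)$ | $(2,8)$ |
|---|---|---|---|---|---|---|---|---|
| $V$ | 1.84 | 2.85 | 4.15 | 4.81 | 6.42 | 7.24 | 8.19 | 9.76 |
| worst $r$ | 2 | 2 | 2 | 2 | 6 | 7 | 3 | 3 |
| slack | .14 | .02 | .03 | .01 | .06 | .07 | .04 | .02 |

The potential is
$$W=\sum_{k\le H-2}3^kf(N_k)+3^{H-1}V(N_H,N_{H-1}).$$
It satisfies $0<W\le B$.

A third arm on rung $H$ opens a new rung. To account for this, put
$$V(3,x)=3V(1,3)+f(x)\ge x+5.02-O(\epsilon)\qquad(5\le x\le9).$$
Also put $V(1,6)=V(2,6)$ and $V(2,9)=V(3,9)$, since in these two cases the quota forces a promotion.

With these conventions, one step replaces $V(a,x)$ by one of the values $V(a,x)\le V(a,x+1)\le V(a+1,x+1)$. By (3), the new value is at least the second if $Z_{n+1}\le r_{H-1}$, and equals the third if $Z_{n+1}\le d(x)$. For every admissible $r$,
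$$(r-d(x))V(a,x+1)+d(x)V(a+1,x+1)-(r+1)V(a,x)-r\ge0.01-O(\epsilon).\tag{6}$$
To check this, replace $V(3,x)$ by $x+5.02$. The left side is affine in $r$, and the table lists its minimizing endpoint and its minimum.

*Step 3: The drift.* Let
$$\Gamma=(n+1)\,\mathbb E[W(n+1)-W(n)\mid Z_1,\dots,Z_n]-W(n).$$
Sum (5) with weights $3^k$, and add (6) with $r=r_{H-1}$ and weight $3^{H-1}$. Dropping the nonnegative term containing $r_0$ and using $(1-\epsilon)p_{H-1}\le1$, we get
$$\Gamma\ge\sum_{k=1}^{H-1}3^kr_k\big[(1-\epsilon)p_k-p_{k-1}\big]+(0.01-O(\epsilon))\,3^{H-1}.\tag{7}$$

Put $b_k=3^k(N_k+1)^{1-\epsilon}$ and $\rho_k=(N_{k-1}+1)/(N_k+1)\in[1,3]$. Then
$$\frac{b_k}{b_{k-1}}\ge\frac3{\rho_k}\ge1,\qquad \frac{b_{k-1}}2\le3^kr_kp_{k-1}\le b_{k-1},\qquad\frac{p_k}{p_{k-1}}\ge1+\epsilon\ln\rho_k .$$
The $k$-th summand in (7) is therefore at least
$$\epsilon\,3^kr_kp_{k-1}\Big[(1-\epsilon)\ln3-1-\ln\frac{b_k}{b_{k-1}}\Big]\ge0.04\,\epsilon\,b_{k-1}-\epsilon\,(b_k-b_{k-1}).$$
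Here we used $0.99\ln3>1.08$ and $\ln y\le y-1$. The last terms telescope, and $b_{H-1}\le9\cdot3^{H-1}$. Thus
$$\Gamma\ge0.04\,\epsilon\sum_{k\le H-2}b_k+(0.01-O(\epsilon))\,3^{H-1}.$$

Since $W\le\sum_{k\le H-2}b_k+10\cdot3^{H-1}$, a sufficiently small fixed $\epsilon$ gives $\Gamma\ge0.04\,\epsilon W$. Hence, for all $n\ge9$,
$$\mathbb EW(n+1)\ge\Big(1+\frac{1+0.04\epsilon}{n+1}\Big)\mathbb EW(n).$$
It follows that $\mathbb EB(n)\ge\mathbb EW(n)\ge c\,n^{1+0.04\epsilon}$. ∎
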